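# A Sharp Barrier Between Sharpness Regularization and Generalization, Attained by Extragradient-Inspired SAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware optimizers evaluate several gradients on each mini-batch, and so add an implicit penalty $\frac\beta2\|\nabla F\|^2$ to the loss. We determine how strong this penalty can be if the optimizer is to keep a basic guarantee of SGD: on convex $L$-smooth losses with weight decay, the generalization error vanishes with the sample size, uniformly in dimension and training time. For constant-coefficient methods that converge on quadratics, the limit is $\beta=1/L$, however many gradients are used. At every step size below $2/L$, exactly one two-gradient method attains it. This method is the unnormalized form of Extragradient-Inspired Sharpness-Aware Minimization (EISAM) with equal prediction and update steps. SAM loses the guarantee at every positive radius. We also determine, up to closure, every response to curvature that is compatible with the guarantee. Beyond the barrier, a method can be made to output any prescribed function of its training set, even on strongly convex losses. For normalized EISAM with gradient norms bounded below, we find the exact critical radius $\rho_c$. With $n$ samples and small weight decay $\lambda$, its worst-case generalization error has order $1/(\lambda n)+\mathbf 1\{\rho>\rho_c\}/\sqrt\lambda$.

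## 1 Introduction

Sharpness-Aware Minimization (SAM) [2] seeks better generalization by steering training toward flat regions of the loss. It does so by taking its descent gradient at a perturbed point. This has a cost. On smooth convex losses, SGD generalizes because its update never increases the distance between two runs [4], and the perturbation can destroy this property.

Fu et al. [1] proposed EISAM, which places an extragradient-style [3] prediction step before the perturbation and keeps that step in the update. They report better test accuracy than SAM and less sensitivity to the radius. This raises a general question. How much sharpness regularization can an optimizer apply while keeping the guarantee of SGD, and does the prediction step help?

We answer this question for smooth convex losses. The contributions are the following.

- **A barrier, attained by EISAM:** Among constant-coefficient methods that converge on quadratics, none that generalizes has a penalty coefficient above $1/L$. A specific tuning of EISAM is the only two-gradient method that reaches this value (Theorem 4).
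- **All admissible responses to curvature:** Up to closure, they are the polynomials bounded by one on a complex disk. They can be implemented with one auxiliary vector (Theorem 5).
- **Universality beyond the barrier:** A method past the barrier can emulate any learning rule on strongly convex losses with Lipschitz Hessians. It overfits in dimension $O(n)$ at every fixed batch size. The same is true of SAM at every positive radius (Theorems 2 and 3).
- **The critical radius of normalized EISAM:** We give it in closed form, with the order of the worst-case error on both sides (Theorem 6).

## 2 Related Work

**Stability of Sharpness-Aware Methods.** Uniform stability [5] gives dimension-free bounds for SGD [4]. Tan et al. [6] prove contraction for unnormalized SAM on $\mu$-strongly convex losses when the radius is below $4\mu^2/(L(L-\mu)^2)$. This range disappears as $\mu\to0$. Sun and Lin [8] treat shallow networks with a radius that shrinks with the training time.

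Fu et al. [1] state a stability bound for EISAM whose leading term does not involve $\rho$. Their proof assumes a lower bound on the gradient norm. It places a term of order $\rho\delta_t$, where $\delta_t$ is the distance between two runs, in the higher-order remainder. That term is of first order, and it is what produces the critical radius.

**Lower Bounds.** Schliserman, Vansover-Hager and Koren [7] show that full-batch normalized SAM can have constant population risk on smooth convex losses. Attia and Koren [15] prove that Nesterov's method is exponentially unstable. Boudou et al. [16] show that non-affine aggregation of per-sample gradients breaks nonexpansiveness. Our construction borrows nearly orthogonal codes from Feldman [17], and the idea of recording the sample in the iterate from nonsmooth lower bounds such as [18]. Abbe and Sandon [19] prove that SGD can emulate other learning algorithms on nonconvex networks.

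**Gradient-Norm Penalties.** Our measure of regularization comes from the backward error analysis of Barrett and Dherin [9]. Unnormalized SAM is studied in [11]. Zhao et al. [10] mix the ordinary and perturbed gradients, which gives the same two-gradient family as EISAM once normalization is removed.

**Contractive Integrators.** The quadratic form in Section 4.1 and its sufficiency for nonexpansiveness are due to Dahlquist and Jeltsch [12]. Sanz-Serna and Zygalakis [13] apply it to convex gradient systems and give a one-step counterexample for Runge's method. Theorem 5 is in the spirit of the realization theorem for implicit methods in [14]. Its proof uses the lossless factorization of filter-bank theory [20].

## 3 Methodology

### 3.1 Multi-Gradient Methods

Let $F_B$ be the loss on a mini-batch $B$. A *$k$-gradient method* is given by real weights $\boldsymbol\eta=(\eta_i)$ and a strictly lower triangular matrix $A=(a_{ij})$:

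$$
\mathbf p_i=\mathbf w-\sum_{j<i}a_{ij}\mathbf g_j,\qquad \mathbf g_i=\nabla F_B(\mathbf p_i),\qquad U_B(\mathbf w)=\mathbf w-\sum_{i=1}^k\eta_i\mathbf g_i. \tag{1}
$$

We call $\mathbf p_1=\mathbf w,\mathbf p_2,\dots,\mathbf p_k$ the *stage points*. The *total step* $h=\sum_i\eta_i$ is always assumed positive. With weight decay $\lambda\in(0,1)$, the iterates are $\mathbf w_{t+1}=(1-\lambda)U_{B_t}(\mathbf w_t)$.

EISAM computes

$$
\mathbf y=\mathbf w-s\mathbf g_1,\qquad U_B(\mathbf w)=\mathbf y-\eta\nabla F_B(\mathbf y+\mathbf e). \tag{2}
$$

The unnormalized form has $\mathbf e=r\mathbf g_1$. The normalized form of [1] has $\mathbf e=\rho\mathbf g_1/\|\mathbf g_1\|$ and is treated in Section 4.5. For EISAM we assume $s,r\ge0$, $\eta>0$ and $s+\eta<2/L$. The case $s=0$ is SAM.

A method is *reduced* if the rows of $A$ are distinct and $\eta_k\ne0$. Merging stages with equal rows and deleting an unused last stage do not change $U_B$, so every method has a reduced form.

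### 3.2 Penalty and Response

On the quadratic $\ell x^2/2$, the map $U_B$ multiplies $x$ by the *response*

$$
R(\ell)=1-\ell\,\boldsymbol\eta^\top(I+\ell A)^{-1}\mathbf 1.
$$

This is a polynomial of degree at most $k$. A method is *proper* if $|R(\ell)|<1$ for $0<\ell<L$.

On a smooth loss $\epsilon F$, one step is $\mathbf w-\epsilon h\nabla F+\epsilon^2(\boldsymbol\eta^\top A\mathbf 1)\nabla^2F\,\nabla F+O(\epsilon^3)$. To this order, it is the time-$h$ gradient flow of $\epsilon F+\frac\beta2\|\epsilon\nabla F\|^2$, where

$$
\beta=\frac h2-\frac{\boldsymbol\eta^\top A\mathbf 1}{h}.
$$

We call $\beta$ the *penalty coefficient*.

| Method | Weights | Nonzero coefficients | $\beta$ |
|---|---|---|---|
| SGD | $(h)$ | none | $h/2$ |
| SAM | $(0,h)$ | $a_{21}=-r$ | $h/2+r$ |
| Extragradient | $(0,h)$ | $a_{21}=s$ | $h/2-s$ |
| EISAM | $(s,\eta)$ | $a_{21}=s-r$ | $h/2+\eta(r-s)/h$ |
| Three-gradient EISAM | $(s,0,\eta)$ | $a_{21}=a_{31}=s,\ a_{32}=-r$ | $h/2+\eta(r-s)/h$ |

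The last row perturbs along the gradient at $\mathbf y$. In [1], EISAM is introduced as a cheaper approximation of this scheme.

### 3.3 Lifted Methods

The following family will realize all admissible responses, up to closure.

> **Algorithm 1: Lifted step with parameters $t_1,\dots,t_k\in\mathbb R$**
> 1. Set $(\mathbf x,\mathbf y)=(\mathbf w,\mathbf 0)$.
> 2. For $i=1,\dots,k$, compute $\mathbf g_i=\nabla F_B(\mathbf x+t_i\mathbf y)$ and set $(\mathbf x,\mathbf y)\leftarrow(\mathbf x,\mathbf y)-\frac{2}{L(1+t_i^2)}(\mathbf g_i,t_i\mathbf g_i)$.
> 3. Return $\mathbf x$.

This is (1) with $\eta_i=2/(L(1+t_i^2))$ and $a_{ij}=\eta_j(1+t_it_j)$. Each inner update is a gradient step on the convex function $(\mathbf x,\mathbf y)\mapsto F_B(\mathbf x+t_i\mathbf y)$. For $k=2$ and $t_2=-t_1$, Algorithm 1 is EISAM with $s=\eta$ and $r=2/L-\eta$.

## 4 Generalization Analysis of Multi-Gradient Optimizers

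All proofs are in the appendices.

### 4.1 Notations and Preliminaries

**Definition 1 (Problem).** A problem consists of a distribution $\mathfrak D$, an initial point $\mathbf w_0\in\mathbb R^d$, and a loss $f(\mathbf w,z)=f_0(\mathbf w)+f_1(\mathbf w,z)$. Each $f(\cdot,z)$ is convex and $L$-smooth, and each $f_1(\cdot,z)$ is $G$-Lipschitz.

The common term $f_0$ makes strong convexity compatible with the Lipschitz condition.

The training set $S$ has $n$ independent examples. Each mini-batch consists of $b$ indices drawn independently and uniformly from $\{1,\dots,n\}$. We fix $L$, $G$ and $b$. With $F_{\mathfrak D}$ and $F_S$ the population and empirical risks, put

$$
\varepsilon_{\rm gen}=\mathbb E[F_{\mathfrak D}(\mathbf w_T)-F_S(\mathbf w_T)].
$$

**Definition 2 (Generalization).** Let $\mathcal E(n,\lambda)$ be the supremum of $|\varepsilon_{\rm gen}|$ over all problems, dimensions and times $T$. A method *generalizes* if $\mathcal E(n,\lambda)\to0$ as $n\to\infty$ for every $\lambda\in(0,1)$.

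For $\ell>0$, define

$$
Q_\ell(q)=\frac2\ell\sum_i\eta_iq_i^2+2\sum_{j<i}\eta_ia_{ij}q_iq_j-\Big(\sum_i\eta_iq_i\Big)^2.
$$

For vector arguments, products are replaced by inner products. For EISAM,

$$
Q_\ell(q)=s\Big(\frac2\ell-s\Big)q_1^2-2\eta r\,q_1q_2+\eta\Big(\frac2\ell-\eta\Big)q_2^2. \tag{3}
$$

When $\ell\le L$, this form is positive semidefinite exactly when

$$
r\le r_c(\ell):=\sqrt{\frac s\eta\Big(\frac2\ell-s\Big)\Big(\frac2\ell-\eta\Big)}.
$$

### 4.2 Stability Analysis

Let $\mathbb D_L=\{\ell\in\mathbb C:|\ell-L/2|\le L/2\}$.

**Lemma 1 (Nonexpansiveness, after [12], [13]).** *If $Q_L\succeq0$, then all $\eta_i\ge0$, the map $U_B$ is nonexpansive, $|R|\le1$ on $\mathbb D_L$, and the method is proper.*

**Theorem 1 (Generalization Error Bound).** *If $Q_L\succeq0$, then $\mathcal E(n,\lambda)\le CG^2/(\lambda n)$, where $C$ depends only on the method and $L$. For EISAM with $r\le r_c(L)$, one can take $C=5h$.*

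The standard bound for SGD has $C=2h$. Formula (3) shows what the prediction step does: it supplies the $q_1^2$ term that absorbs the cross term created by the perturbation.

### 4.3 Universality Analysis

Failure of stability does not by itself imply overfitting. We now show that it can be exploited without limit.

**Definition 3 (Supercritical Method).** A reduced method is *supercritical* if there is $\ell\in(0,L)$ with $|R(\ell)|<1$ and $Q_\ell\not\succeq0$.

Call $S\in\{1,\dots,N\}^n$ *regular* if its entries are distinct, at least $n/3$ are odd, and at least $n/3$ are even.

**Theorem 2 (Emulation of Arbitrary Learning Rules).** *For a supercritical method there are constants $\lambda_0,\mu,K,a_0,C>0$, depending only on the method and $L,G,b$, with the following property. Let $0<\lambda\le\lambda_0$ and $N\ge n\ge2$. Let $\mathcal A$ be any map from $n$-element subsets of $\{1,\dots,N\}$ to unit vectors of $\mathbb R^D$. Then there are a loss and an initial point in dimension $2n+3D+3$ such that:*

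1. *$\frac{\lambda\mu}2I\preceq\nabla^2f\preceq(L-\mu)I$, the Hessian is $K$-Lipschitz, and $f_1$ is $G/2$-Lipschitz.*
2. *On every run, $f(\mathbf w_t,z)$ does not depend on $z$. The last $D$ coordinates of every stage point equal $\theta a_0\lambda^{-1/2}\mathcal A(S)$ for some $\theta\in[0,1]$. They are zero if $S$ has a repeated entry.*
3. *If $S$ is regular and $T\ge C(n\log N+1/\lambda)$, the coefficient $\theta_T$ of $\mathbf w_T$ is at least $1/25$ with probability at least $0.9$.*

The rule $\mathcal A$ needs no continuity or stability. Choosing a rule that memorizes gives the next result.

**Theorem 3 (Overfitting).** *For a supercritical method there are $\lambda_0,c,C>0$ such that the following holds for all $0<\lambda\le\lambda_0$ and $n\ge100$. Some problem of dimension at most $Cn$ has*

$$
\varepsilon_{\rm gen}\ge c/\sqrt\lambda\qquad\text{for every }T\ge C(n\log n+1/\lambda).
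$$

*Its losses are strongly convex and have Lipschitz Hessians, with constants independent of $n$.*

SAM, same-batch extragradient and three-gradient EISAM are supercritical for all positive values of their parameters. In each case $Q_\ell$ has a zero diagonal entry in a nonzero row, and $R(\ell)\in(0,1)$ for small $\ell$. Thus the reuse of $\mathbf g_1$ in EISAM, introduced to save computation, is essential to its guarantee.

### 4.4 The Barrier

**Theorem 4 (Sharpness Barrier and Optimality of EISAM).**

1. *Every proper method that generalizes has $\beta\le1/L$, whatever its number of gradients. If a proper method has $\beta>1/L$, then Theorems 2 and 3 apply to it.*
2. *For each $h\in(0,2/L)$, exactly one proper method with at most two gradients and total step $h$ generalizes and has $\beta=1/L$. It is EISAM with*
$$
s=\eta=h/2,\qquad r=2/L-h/2.
$$
*It satisfies $\mathcal E(n,\lambda)\le5hG^2/(\lambda n)$.*

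SGD reaches $\beta=1/L$ only at its largest stable step, $h=2/L$. EISAM reaches the same value at arbitrarily small steps, and further gradients cannot improve on it.

The coefficient $\beta$ describes the response near zero curvature. The next theorem describes the whole response. Let $\mathcal P_k$ be the set of real polynomials of degree at most $k$ with $R(0)=1$ and $|R|\le1$ on $\mathbb D_L$.

**Theorem 5 (Admissible Responses).** *The responses of proper methods that generalize and use at most $k$ gradients form a dense subset of $\mathcal P_k$. The responses of Algorithm 1 are already dense. Every such method satisfies*

$$
1-R(\ell)\le k\,h\ell\qquad(0<\ell\le L),
$$

*and the factor $k$ cannot be lowered.*

SGD has $1-R(\ell)=h\ell$. So $k$ gradients can damp a sharp direction up to $k$ times as strongly as SGD with the same total step, and no more.

### 4.5 Normalized Extension

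For normalized EISAM, let $\mathcal E_\gamma(n,\lambda)$ be the supremum in Definition 2, restricted to problems on which $\|\nabla F_{B_t}(\mathbf w_t)\|\ge\gamma$ almost surely for all $t$.

**Theorem 6 (Critical Radius).** *Let $\gamma>0$ and*

$$
\rho_c=\gamma\,r_c(L)=\frac\gamma L\sqrt{\frac s\eta(2-sL)(2-\eta L)}.
$$

*For $n\ge100$ and all sufficiently small $\lambda$,*

$$
\mathcal E_\gamma(n,\lambda)=\Theta\!\left(\frac1{\lambda n}+\frac{\mathbf 1\{\rho>\rho_c\}}{\sqrt\lambda}\right),
$$

*with constants independent of $n$ and $\lambda$. For $\rho\le\rho_c$, the upper bound is $5hG^2/(\lambda n)$. It holds on every problem if the perturbation is replaced by $\rho\mathbf g_1/\max\{\|\mathbf g_1\|,\gamma\}$.*

For small steps, $\rho_c\approx(2\gamma/L)\sqrt{s/\eta}$. On the interval $[0,\rho_c]$ the bound does not depend on $\rho$, which is a precise form of insensitivity to the radius. For SAM this interval is the single point $0$. Some condition on the gradient norm is necessary, because $\rho_c\to0$ as $\gamma\to0$.

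## 5 Conclusion

On smooth convex losses, a multi-gradient optimizer can apply only a limited sharpness penalty before it becomes able to memorize its training set. The limit is $1/L$, and EISAM attains it with two gradients.

These are worst-case results about the generalization error, for constant steps with weight decay and without momentum. They do not bound the optimization bias caused by the perturbation, and they do not predict test accuracy on a particular network. The constants in the lower bounds are very small and have not been optimized.

## Appendix A: Additional Material for Section 4.2

### A.1 Proof of Lemma 1 (Nonexpansiveness)

Let $\Delta,\mathbf d_1,\dots,\mathbf d_k$ be any vectors, and put $\Delta_i=\Delta-\sum_{j<i}a_{ij}\mathbf d_j$. Expanding the square gives, for every $\ell>0$,

$$
\Big\|\Delta-\sum_i\eta_i\mathbf d_i\Big\|^2=\|\Delta\|^2-Q_\ell(\mathbf d)-2\sum_i\eta_i\Big(\langle\mathbf d_i,\Delta_i\rangle-\frac{\|\mathbf d_i\|^2}\ell\Big). \tag{4}
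$$

The diagonal entries of $Q_L$ are $\eta_i(2/L-\eta_i)$, so $Q_L\succeq0$ forces $\eta_i\ge0$.

Take $\Delta_i$ and $\mathbf d_i$ to be the differences of stage points and gradients from two starting points. Cocoercivity gives $\langle\mathbf d_i,\Delta_i\rangle\ge\|\mathbf d_i\|^2/L$, so (4) with parameter $L$ proves nonexpansiveness.

A nonzero $\ell\in\mathbb D_L$ has $\operatorname{Re}(1/\ell)\ge1/L$. In $\mathbb C=\mathbb R^2$, the choice $\Delta=1$ and $\mathbf d_i=\ell\Delta_i$ therefore satisfies the same inequalities, and so $|R(\ell)|\le1$. Since $R'(0)=-h\neq0$, the maximum principle gives $|R|<1$ on $(0,L)$. ∎

### A.2 Proof of Theorem 1 (Generalization Error Bound)

Let $S,S'$ differ at one index, and use the same sampled indices in both runs. Suppose that index occurs $m$ times in a batch. Then $\|\nabla F_B-\nabla F_{B'}\|\le2Gm/b$ everywhere. From a common starting point,

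$$
\|\mathbf g_i-\mathbf g_i'\|\le\frac{2Gm}b+L\sum_{j<i}|a_{ij}|\,\|\mathbf g_j-\mathbf g_j'\|.
$$

Hence $\|U_B(\mathbf w)-U_{B'}(\mathbf w)\|\le CGm/b$.

For EISAM one can take $C=2(h+\eta Ls+\eta Lr)$. This is at most $5h$, because $\eta Ls\le Lh^2/4\le h/2$ and $\eta Lr_c(L)\le2\sqrt{s\eta}\le h$.

Let $\delta_t$ be the distance between the runs. Since $\mathbb E[m/b]=1/n$, Lemma 1 gives

$$
\mathbb E\delta_{t+1}\le(1-\lambda)(\mathbb E\delta_t+CG/n),
$$

so $\mathbb E\delta_T\le CG/(\lambda n)$. The term $f_0$ cancels in $F_{\mathfrak D}-F_S$. The replace-one identity [4], [5], applied to $f_1$, bounds $|\varepsilon_{\rm gen}|$ by $G\sup_{S,S'}\mathbb E\delta_T$. ∎

## Appendix B: Additional Material for Section 4.3

We prove Theorems 2 and 3 in two cases at once.

*Case I* is a supercritical method with constant coefficients.

*Case II* is normalized EISAM with $\rho>\rho_c$. Fix $\gamma_1>\gamma$ with $r:=\rho/\gamma_1>r_c(L)$, and let $A,R,Q$ be those of EISAM with this $r$. Since $h<2/L$, we have $r>r_c(L)\ge s$, so this method is reduced.

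It is also supercritical. If $s=0$, any small $\ell$ works. If $s>0$, then $r_c$ is strictly decreasing on $(0,L]$ and tends to infinity at $0$, so $r_c(\ell_*)=r$ for some $\ell_*<L$. Define $\phi_1,\phi_2\in(0,\pi)$ by $\cos\phi_1=1-s\ell_*$ and $\cos\phi_2=1-\eta\ell_*$. Then

$$
R(\ell_*)=(1-s\ell_*)(1-\eta\ell_*)-\eta r\ell_*^2=\cos(\phi_1+\phi_2).
$$

Since $\cos\phi_1+\cos\phi_2>0$, we have $\phi_1+\phi_2<\pi$, and so $|R(\ell_*)|<1$. Any $\ell$ slightly above $\ell_*$ satisfies Definition 3.

In both cases, fix $\ell$ as in Definition 3. Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put

$$
\Sigma(\mathbf y)=\int_0^{\|\mathbf y\|}t\,\vartheta(t)\,dt.
$$

This function is convex, with gradient $\vartheta(\|\mathbf y\|)\mathbf y$. Its second and third derivatives are bounded independently of the dimension.

### B.1 Proof of Theorem 2 (Emulation of Arbitrary Learning Rules)

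The parameter has five parts.

- A *carrier* $x\in\mathbb R$ keeps the stage points apart, so that the loss can have a different Hessian at each.
- A *clock* $\mathbf m\in\mathbb R^2$ is kept in motion by the mini-batch noise.
- A *register* $\mathbf r\in\mathbb R^{2n}$ records the examples and emits a tiny multiple of $\mathcal A(S)$.
- An *amplifier* $Y=(\mathbf u,\mathbf v)\in\mathbb R^{2D}$ uses a negative direction of $Q_\ell$ to grow that signal whenever the clock moves.
- An *output* $\mathbf o\in\mathbb R^D$ accumulates the amplified signal.

#### Step 1: The carrier

We need a smooth $V:\mathbb R\to\mathbb R$ with $0<\inf V''\le\sup V''<L$ and bounded $V'''$, with two further properties. One step on $V$ from $0$ must have distinct stage points $\bar x_1=0,\bar x_2,\dots,\bar x_k$. The one-dimensional update $U$ must satisfy $|U'(0)|<1$.

In Case II, take $V(x)=\gamma_1x+Lx^2/8$. Then $\bar x_2=\rho-s\gamma_1>0$ and $U'(0)=(1-sL/4)(1-\eta L/4)$.

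In Case I, start from $V(x)=\ell x^2/2$, for which $U'(0)=R(\ell)$. Suppose the first $i-1$ stage points are distinct. Any sufficiently small change of $(g_1,\dots,g_{i-1})$ keeps them distinct, and it can be realized by adding to $V$ a smooth compactly supported function of small $C^2$ norm. The rows of $A$ are distinct, so each $\bar x_i-\bar x_j$ with $j<i$ is a nonzero linear form in these gradients. A generic small change makes all of these forms nonzero. Induction on $i$ gives $V$, since the conditions on $V''$ and $U'(0)$ are open.

#### Step 2: Constants

The set where $Q_\ell<0$ is open, nonempty and invariant under nonzero scaling. Choose $q$ in it with $\boldsymbol\eta^\top q=1$, and write

$$
Q_\ell(q)=-2c_0,\qquad \tilde q=(I/\ell+A)q,\qquad P(t)=(I+tA)^{-1}\mathbf 1.
$$

Choose $0<\ell_1<\ell_2<\ell$ so small that all $P_i(\ell_j)\neq0$ and the numbers $R_j=R(\ell_j)$ satisfy $0<R_2<R_1<1$. Put $M=2/(1-R_1)$ and $D_i=\operatorname{diag}(P_i(\ell_1),P_i(\ell_2))$. On $\mathbb R^2$ define

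$$
\Phi(y)=y_1-y_2,\qquad \Xi(y)=(1-R_1)y_1-(1-R_2)y_2.
$$

Fix smooth compactly supported functions $\alpha_0,\dots,\alpha_k$ on $\mathbb R^2$ such that, for $\|y\|_\infty\le M+1$,

$$
\alpha_i(D_iy)=\Phi(y)-\tilde q_i\,\Xi(y)\quad(1\le i\le k),\qquad \alpha_0(D_ky)=\Phi(y)-\Xi(y). \tag{5}
$$

Constants in $O(\cdot)$ depend only on the objects fixed so far and on $b$.

We now choose $\epsilon,\mu,\omega,\kappa>0$ in this order, each sufficiently small given $G$ and the earlier ones. In particular, $\mu$, $\omega/\mu$ and $\kappa/\omega^3$ are at most $\epsilon^3$. Put $\lambda_0=\epsilon^3$. None of these choices depends on $\lambda,n,N,D$ or $\mathcal A$.

#### Step 3: The decoder

Let $\boldsymbol\pi_z=(2n)^{-1/2}\big((z/N)^j\big)_{j=0}^{2n-1}$ and $\Gamma=(2N)^{-2n}$. Then $\|\boldsymbol\pi_z\|\le1$. For a sum over at most $2n$ distinct examples,

$$
\Big\|\sum_zy_z\boldsymbol\pi_z\Big\|\ge\Gamma\max_z|y_z|. \tag{6}
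$$

To see this, pair the sum with the coefficient vector of a Lagrange polynomial for the nodes $z/N$. That vector has $\ell_1$ norm at most $(2N)^{2n-1}$.

Put $t_0=\lceil n\log(200n)\rceil$ and $\delta=\omega2^{-t_0}/(5b)$. For a set $J$ of examples, let $E_J=\operatorname{span}\{\boldsymbol\pi_z:z\in J\}$. When $|J|=n$, write the orthogonal projection of $\mathbf r$ onto $E_J$ as $\sum_{z\in J}y_{J,z}(\mathbf r)\boldsymbol\pi_z$. Define

$$
\Psi_J(\mathbf r)=\Big[1-\vartheta\Big(\frac{4\operatorname{dist}(\mathbf r,E_J)}{\Gamma\delta}\Big)\Big]\prod_{z\in J}\vartheta\Big(\frac{y_{J,z}(\mathbf r)}\delta\Big),\qquad \mathbf c(\mathbf r)=\sum_{|J|=n}\Psi_J(\mathbf r)\mathcal A(J).
$$

Suppose $J$ contains an example outside $S$. By (6), the support of $\Psi_J$ is then at distance at least $\Gamma\delta/2$ from $E_S$. Consequently,

$$
\mathbf c=\Psi_S\,\mathcal A(S)\ \text{ near }E_S,\qquad \nabla\Psi_S\in E_S\ \text{ on }E_S. \tag{7}
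$$

If $S$ has a repeated entry, (7) holds with $\Psi_S=0$ and any unit vector in place of $\mathcal A(S)$.

The map $\mathbf c$ and its first three derivatives are bounded by some $\Lambda\ge1$ with $\Lambda=O(N^n(n/(\Gamma\delta))^3)$. Put $\nu=\kappa^2\Gamma\delta/(t_0\Lambda)$. Then $\log(1/\nu)\le Cn\log N$.

#### Step 4: The loss

We use working coordinates $\mathbf w=(x,\mathbf m,\mathbf r,\mathbf u,\mathbf v,\mathbf o)$. The actual parameter is

$$
(x_*+x,\ \mathbf m,\ \mathbf r,\ \mathbf u,\ \mathbf v,\ \lambda^{-1/2}\mathbf o),\qquad x_*=(1-\lambda)U(0)/\lambda.
$$

In working coordinates, every gradient step in $\mathbf o$ is therefore multiplied by $\lambda$. The initial point is $\mathbf w=\mathbf 0$.

Let $\varrho=\frac15\min_{i\ne j}|\bar x_i-\bar x_j|$, and define

$$
\chi_i(\mathbf w)=1-\vartheta\big(\|\mathbf w-(\bar x_i,\mathbf 0)\|/\varrho\big),\qquad \zeta(Y)=\vartheta\Big(\frac{4\log\|Y\|}{\log\kappa}\Big),\quad\zeta(0)=1,
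$$

$$
\alpha(\mathbf w)=\epsilon\,\zeta(Y)\sum_{i=1}^k\chi_i(\mathbf w)\,\alpha_i(\mathbf m/\omega).
$$

The $\chi_i$ have disjoint supports. Also $\zeta=1$ for $\|Y\|\le\kappa^{1/2}$, and $\zeta=0$ for $\|Y\|\ge\kappa^{1/4}$. The loss is

$$
\begin{aligned}
f(\mathbf w,z)={}&V(x)+\frac\mu2\|(\mathbf m,\mathbf r,Y,\mathbf o)\|^2+\frac{\ell_1m_1^2+\ell_2m_2^2}2+\frac\ell2\|\mathbf v-\alpha(\mathbf w)\mathbf u\|^2+\epsilon^{3/2}\kappa^2\Sigma(Y/\kappa)\\
&-\frac{\chi_k(\mathbf w)}{\eta_k}\Big[\omega(-1)^z(m_1+m_2)+\omega\langle\boldsymbol\pi_z,\mathbf r\rangle+\big\langle\mathbf u+\epsilon\alpha_0(\mathbf m/\omega)\mathbf v,\ \kappa\mathbf o+\nu\mathbf c(\mathbf r)\big\rangle\Big].
\end{aligned}\tag{8}
$$

If $\alpha$ is treated as a constant, the Hessian of the first line is block diagonal. Since $\alpha=O(\epsilon)$ and $\ell<L$, its eigenvalues lie in $[\mu,L-2\mu]$. The terms containing derivatives of $\alpha$ have norm

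$$
O\big(\|Y\|\|\nabla\alpha\|+\|Y\|^2\|\nabla\alpha\|^2+\|Y\|^2\|\nabla^2\alpha\|\big)=O\Big(\frac1{\log(1/\kappa)}+\frac{\kappa^{1/4}}\omega+\frac{\kappa^{1/2}}{\omega^2}\Big).
$$

The first three derivatives of the second line are $O(\omega+\kappa/\omega^3)$. By the order in which the constants were chosen, these two contributions to the Hessian total at most $\mu/2$. Hence $\frac\mu2I\preceq\nabla^2f\preceq(L-\mu)I$ in working coordinates.

The third derivatives are bounded in terms of $\epsilon,\mu,\omega,\kappa$ and the fixed constants, independently of the dimension. Take $f_1$ to be the two terms involving $z$. Its gradient is $O(\omega)$, hence at most $G/2$. The map from actual to working coordinates is affine with singular values $1$ and $\sqrt\lambda$. This proves assertion 1.

#### Step 5: An invariant region

Write $\hat{\mathbf m}=\mathbf m/\omega$, $\varphi=\epsilon\Phi(\hat{\mathbf m})$ and $\xi=\epsilon\,\Xi(\hat{\mathbf m})$. We claim that the following hold on every run.

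- (a) $|x|\le\epsilon^3$.
- (b) $\|\hat{\mathbf m}\|_\infty\le M$.
- (c) $\mathbf r\in E_S$ and $\|\mathbf r\|\le4\omega/(h\mu)$.
- (d) $(\mathbf u,\mathbf v)=(u\mathcal A(S),v\mathcal A(S))$ with $|v-\varphi u|\le\epsilon^2u$ and $\|Y\|\le3\kappa$.
- (e) $\mathbf o=o\,\mathcal A(S)$ with $0\le o\le4\kappa^2$.

They hold initially. Assume they hold now. A superscript $(i)$ denotes a value at stage $i$, and $+$ denotes the next iterate. Let $\bar\sigma$ and $\bar{\boldsymbol\pi}$ be the batch means of $(-1)^z$ and $\boldsymbol\pi_z$. We identify $Y$ with $(u,v)$ and $\mathbf o$ with $o$.

*Stage points.* By induction on $i$, we have $x^{(i)}=\bar x_i+O(\epsilon^3)$. The blocks $\mathbf m^{(i)},\mathbf r^{(i)},Y^{(i)},\mathbf o^{(i)}$ have sizes $O(\omega)$, $O(\omega/\mu)$, $O(\kappa)$ and $O(\kappa^2)$, and lie in the subspaces specified in (c)–(e).

Indeed, near such a point $\chi_i=\zeta=1$ and the other $\chi_j$ vanish. Put $\iota_i=\mathbf 1\{i=k\}/\eta_k$. By (7), the blocks of the gradient there are

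$$
\begin{aligned}
x:\quad&V'(x^{(i)}),\\
m_j:\quad&(\ell_j+\mu)m_j^{(i)}-\iota_i\omega\bar\sigma+O(\kappa^2/\omega),\\
\mathbf r:\quad&\mu\mathbf r^{(i)}-\iota_i(\omega\bar{\boldsymbol\pi}+\mathbf t),\\
Y:\quad&d_i\,(-\alpha^{(i)},1)+\tau_iY^{(i)}-\iota_i\,\varsigma\,(1,\epsilon\alpha_0^{(k)}),\\
o:\quad&\mu o^{(i)}-\iota_i\kappa\,(u^{(k)}+\epsilon\alpha_0^{(k)}v^{(k)}).
\end{aligned}
$$

Here $\mathbf t\in E_S$ satisfies $\|\mathbf t\|\le\Gamma\delta/t_0\le\omega$, and

$$
d_i=\ell(v^{(i)}-\alpha^{(i)}u^{(i)}),\qquad \tau_i=\mu+\epsilon^{3/2}\vartheta(\|Y^{(i)}\|/\kappa),\qquad \varsigma=\kappa o^{(k)}+\nu\Psi_S(\mathbf r^{(k)}).
$$

All blocks except the first are $O(\omega)$. In Case II this gives $\|\mathbf g_1\|=\gamma_1+O(\epsilon^3)\ge\gamma$, so the coefficient $s-\rho/\|\mathbf g_1\|$ actually used equals $a_{21}+O(\epsilon^3)$. In both cases the next stage point satisfies the induction hypothesis.

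The terms with $\iota_i$ occur only at the last stage, so they affect no stage point. In particular, $\mathbf r^{(i)}=(1+O(\mu))\mathbf r$ and $o^{(i)}=(1+O(\lambda\mu))o$, with scalar factors. Hence $0\le\varsigma\le2\kappa^2$.

*Carrier.* The definition of $x_*$ gives $x^+=(1-\lambda)(U(x)-U(0))+O(\omega)$. Since $|U'(0)|<1$ and $\omega\le\epsilon^6$, (a) persists.

*Clock.* We have $\hat{\mathbf m}^{(i)}=D_i\hat{\mathbf m}+O(\epsilon^3)$ and

$$
\hat m_j^+=R_j\hat m_j+\bar\sigma+O(\epsilon^3). \tag{9}
$$

So (b) persists. The noise $\bar\sigma$ cancels in $\Phi$. Together with (5), this gives

$$
\varphi^+=\varphi-\xi+O(\epsilon^4),\qquad \alpha^{(i)}=\varphi-\tilde q_i\xi+O(\epsilon^4),\qquad \epsilon\alpha_0^{(k)}=\varphi^++O(\epsilon^4). \tag{10}
$$

*Register.* The update is

$$
\mathbf r^+=(1-\lambda)\big[(1-h\mu+O(\mu^2))\mathbf r+\omega\bar{\boldsymbol\pi}+\mathbf t\big], \tag{11}
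$$

with a scalar factor multiplying $\mathbf r$. So (c) persists.

*Amplifier.* Write

$$
Y^+=\tilde Y+(1-\lambda)\,\varsigma\,(1,\epsilon\alpha_0^{(k)}).
$$

By (10), the second summand lies in the convex cone $\mathcal C^+=\{(u,v):|v-\varphi^+u|\le\epsilon^2u\}$. If $Y=0$, then $\tilde Y=0$.

Otherwise, divide all amplifier quantities by $u$, keeping the values $\tau_i$. Then $Y=(1,\varphi+e)$ with $|e|\le\epsilon^2$. Since $\tau_i=O(\epsilon^{3/2})$, induction on $i$ gives $u^{(i)}=1+O(\epsilon^{3/2})$ and $v^{(i)},d_i=O(\epsilon)$. Therefore

$$
v^{(i)}=\varphi+e-\sum_{j<i}a_{ij}d_j+O(\epsilon^{5/2}),\qquad \frac{d_i}\ell=v^{(i)}-\varphi+\tilde q_i\xi+O(\epsilon^{5/2}).
$$

That is, $(I/\ell+A)d=\xi\tilde q+e\mathbf 1+O(\epsilon^{5/2})$, so

$$
d=\xi q+e\,\ell P(\ell)+O(\epsilon^{5/2}). \tag{12}
$$

Using $\boldsymbol\eta^\top q=1$, we get $\tilde u=1+O(\epsilon^{3/2})$ and $\tilde v=\varphi-\xi+R(\ell)e+O(\epsilon^{5/2})$. Hence

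$$
\tilde v/\tilde u-\varphi^+=R(\ell)e+O(\epsilon^{5/2}).
$$

Since $|R(\ell)|<1$, we have $\tilde Y\in\mathcal C^+$, and so $Y^+\in\mathcal C^+$.

Next consider the norm, on its original scale. Both $\|Y^{(i)}\|$ and $\|\tilde Y\|$ equal $(1+O(\epsilon^{3/2}))\|Y\|$. So $\|Y^+\|\le3\kappa$ whenever $\|Y\|\le2.5\kappa$.

If $\|Y\|>2.5\kappa$, then every $\tau_i$ equals $\mu+\epsilon^{3/2}$, and

$$
\|\tilde Y\|=(1-h\epsilon^{3/2}+O(\epsilon^2))\|Y\|.
$$

This decrease exceeds the added term of size $O(\kappa^2)$. Thus (d) persists.

*Output.* We have $o^+=(1-\lambda)[(1+O(\lambda\mu))o+\lambda\kappa(1+O(\epsilon))u]$. Therefore

$$
(1-1.1\lambda)o+0.9\lambda\kappa u\ \le\ o^+\ \le\ (1-0.9\lambda)o+1.1\lambda\kappa u, \tag{13}
$$

and (e) persists.

This proves the claim. A one-stage method cannot be supercritical, since $|1-\eta_1\ell|<1$ implies $Q_\ell\succeq0$. So $k\ge2$, and $\chi_k$ vanishes at every iterate. If $S$ has a repeated entry, then $Y$ and $o$ remain zero. Assertion 2 follows with $a_0=5\kappa^2$.

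#### Step 6: Growth of the signal

Suppose $0<\|Y\|\le0.9\kappa$. Then all $\tau_i=\mu$. Rescale to $u=1$ and apply (4), with the coefficients actually used, to

$$
\Delta=Y,\qquad \mathbf d_i=d_i(-\alpha^{(i)},1)+\mu Y^{(i)}.
$$

We have $\langle\mathbf d_i,Y^{(i)}\rangle=d_i^2/\ell+O(\epsilon^3)$ and $\langle\mathbf d_i,\mathbf d_j\rangle=d_id_j+O(\epsilon^4)$. By (12), $d=\xi q+O(\epsilon^2)$. Hence

$$
\|\tilde Y\|^2=\|Y\|^2-Q_\ell(d)+O(\epsilon^3)=\|Y\|^2+2c_0\xi^2+O(\epsilon^3).
$$

Vectors in $\mathcal C^+$ have nonnegative inner products, so $\|Y^+\|\ge\max\{\|\tilde Y\|,\varsigma/2\}$ always. Put $X_t=c_0\xi_t^2-C_1\epsilon^3$ for a suitable $C_1=O(1)$. We have shown that

$$
\|Y_t\|\le0.9\kappa\quad\Longrightarrow\quad\|Y_{t+1}\|\ge e^{X_t}\|Y_t\|. \tag{14}
$$

Now let $S$ be regular, so that $\operatorname{Var}(\bar\sigma)\ge8/(9b)$. By (9), $\xi_{t+1}$ is a function of $\mathbf w_t$ plus $\epsilon(R_2-R_1)\bar\sigma_t+O(\epsilon^4)$. So there is $c_1>0$, independent of $\epsilon$, with

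$$
\mathbb E[X_{t+1}\mid B_0,\dots,B_{t-1}]\ge2c_1\epsilon^2,\qquad |X_t|=O(\epsilon^2).
$$

Fix a time $t$. For $1\le j<t$, Azuma's inequality gives

$$
\Pr\Big[\sum_{i=j}^{t-1}X_i<c_1\epsilon^2(t-j)\Big]\le e^{-c_2(t-j)},
$$

with $c_2>0$ independent of $\epsilon$. Take a union bound over all $j$ for which $t-j$ exceeds a large constant, and use $|X_i|=O(\epsilon^2)$ for the other $j$. With probability at least $0.995$,

$$
\sum_{i=j}^{t-1}X_i\ge c_1\epsilon^2(t-j)-O(\epsilon^2)\qquad\text{for all }1\le j\le t. \tag{15}
$$

With probability at least $0.995$, every example of $S$ also appears in the first $t_0$ batches. The scalar multipliers in (11) lie in $[1/2,1]$. By (6), the terms $\mathbf t$ change each coefficient of the register by at most $\delta$ in total over these steps. So every coefficient of $\mathbf r_{t_0}$ is at least

$$
\omega2^{-t_0}/b-\delta=4\delta.
$$

Hence $\Psi_S(\mathbf r^{(k)})=1$ at step $t_0$, and $\|Y_{t_0+1}\|\ge\nu/2$.

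Assume both events hold, and let $t\ge T_0:=\lceil Cn\log N\rceil$ with $C$ large. Some $j\in[t_0+1,t]$ has $\|Y_j\|>0.9\kappa$, since otherwise (14) and (15) would give $\|Y_t\|>\kappa$. Take the last such $j$. If $j<t$, then $\|Y_{j+1}\|\ge0.8\kappa$, and (14) and (15) give $\|Y_t\|\ge0.7\kappa$. We conclude that

$$
\Pr[u_t<\kappa/2]\le0.01\qquad\text{for every }t\ge T_0.
$$

Finally, let $T\ge T_0+1/\lambda$. The weights $1.1\lambda(1-1.1\lambda)^{T-1-t}$, for $T_0\le t<T$, sum to at least $1-e^{-1.1}>2/3$. By Markov's inequality, with probability at least $0.9$ the times with $u_t<\kappa/2$ carry at most a tenth of this weight. Then (13) gives

$$
o_T\ge\frac{0.9}{1.1}\cdot\frac{\kappa^2}2\cdot0.9\cdot\frac23\ge\frac{\kappa^2}5=\frac{a_0}{25}.
$$

This proves assertion 3. ∎

### B.2 Proof of Theorem 3 (Overfitting)

Let $N=2n^3$, and let $\mathfrak D$ be uniform on $\{1,\dots,N\}$. For $n\ge100$, the sample is regular with probability at least $1-1/(4n)-2e^{-n/18}\ge0.98$.

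For each $W\subseteq\mathbb Z/2n\mathbb Z$, choose a unit vector $\mathbf c_W\in\mathbb R^D$ so that $|\langle\mathbf c_W,\mathbf c_{W'}\rangle|\le10^{-5}$ for $W\neq W'$. Random sign vectors and Hoeffding's inequality give such a family with $D=O(n)$. Let $W(S)$ be the set of residues of $S$ modulo $2n$. Apply Theorem 2 to $\mathcal A(S)=\mathbf c_{W(S)}$.

Put $\psi(t)=\int_0^t\vartheta(100t')\,dt'$. This function is convex, vanishes for $t\le0.01$, and has $\psi(1/25)\ge0.02$. Define

$$
H(\mathbf y,z)=\big[1-\vartheta(\|\mathbf y\|-1)\big]\sum_{W\,\not\ni\,z\bmod2n}\psi(\langle\mathbf c_W,\mathbf y\rangle)+C_2\Sigma(\mathbf y).
$$

Suppose $\|\mathbf y\|\le3$ and $j$ code vectors satisfy $\langle\mathbf c_W,\mathbf y\rangle\ge0.01$. Pairing $\mathbf y$ with their sum gives

$$
0.01j\le3\sqrt{j+10^{-5}j^2},
$$

so $j\le9\cdot10^5$. The first term of $H$ vanishes for $\|\mathbf y\|\ge3$. Its first three derivatives are therefore bounded by absolute constants.

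That term is convex on $\|\mathbf y\|\le2$, and $\nabla^2\Sigma=I$ outside this ball. So $H$ is convex for a large absolute constant $C_2$.

Let $a=a_0/\sqrt\lambda\ge a_0$, and let $\mathbf w_{\rm out}$ be the last $D$ actual coordinates. Add $\tau aH(\mathbf w_{\rm out}/a,z)$ to the loss. For a small $\tau>0$ independent of $n$ and $\lambda$, its Hessian is at most $\mu I$ and its data-dependent part is $G/2$-Lipschitz. The new loss satisfies Definition 1 and has the stated regularity.

For $\theta\in[0,1]$,

$$
H(\theta\mathbf c_{W(S)},z)=\psi(\theta)\,\mathbf 1\{z\bmod2n\notin W(S)\},
$$

and the gradient of $H(\cdot,z)$ vanishes at this point when $z\in S$. By assertion 2, the added term does not change the run.

At least half of the residues are missing from $W(S)$. Using assertion 2 again, on every run

$$
F_{\mathfrak D}(\mathbf w_T)-F_S(\mathbf w_T)\ge\tfrac12\tau a\,\psi(\theta_T)\ge0.
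$$

By assertion 3, this is at least $\tau a/100$ with probability at least $0.98\cdot0.9$. Taking expectations proves the theorem. ∎

## Appendix C: Additional Material for Sections 4.4 and 4.5

### C.1 Proof of Theorem 4 (Sharpness Barrier and Optimality of EISAM)

Reduce the method. This does not change $h$, $R$ or $\beta$. If a proper reduced method has $Q_L\not\succeq0$, then $Q_\ell\not\succeq0$ for $\ell$ slightly below $L$, so it is supercritical. By Theorems 1 and 3, a proper reduced method therefore generalizes exactly when $Q_L\succeq0$. Assertion 1 now follows from

$$
Q_L(\mathbf 1)=\frac{2h}L+2\boldsymbol\eta^\top A\mathbf 1-h^2=2h\Big(\frac1L-\beta\Big).
$$

For assertion 2, a method that reduces to one gradient has $\beta=h/2<1/L$. Any reduced two-gradient method can be written with weights $(s,\eta)$ and $a_{21}=s-r$, for real $s,r$ and $\eta\ne0$.

If it is proper, generalizes and has $\beta=1/L$, then $Q_L\succeq0$ and $Q_L(\mathbf 1)=0$. So $\mathbf 1$ lies in the kernel of (3), which means

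$$
s(2/L-s)=\eta r=\eta(2/L-\eta).
$$

This gives $(s-\eta)(2/L-h)=0$. Hence $s=\eta=h/2$ and $r=2/L-h/2$.

Conversely, these values give $Q_L(q)=\eta r(q_1-q_2)^2$. Lemma 1 and Theorem 1 then apply. ∎

### C.2 Proof of Theorem 5 (Admissible Responses)

*Inclusion.* By C.1, the reduced form of a proper method that generalizes has $Q_L\succeq0$. Lemma 1 gives $R\in\mathcal P_k$.

*Density.* Substituting the coefficients of Algorithm 1 gives $Q_L(q)=(\sum_i\eta_it_iq_i)^2$. So Algorithm 1 is always proper and generalizes. With $\mathbf n_i=(1,t_i)^\top/\sqrt{1+t_i^2}$, its response is

$$
\mathbf e_1^\top\Big(I-\frac{2\ell}L\mathbf n_k\mathbf n_k^\top\Big)\cdots\Big(I-\frac{2\ell}L\mathbf n_1\mathbf n_1^\top\Big)\mathbf e_1. \tag{16}
$$

Let $R\in\mathcal P_k$ and put $p(\zeta)=R(L(1-\zeta)/2)$. On the unit circle, $1-|p|^2$ is a nonnegative cosine polynomial of degree at most $k$. By the Fejér–Riesz theorem, it equals $|\tilde p|^2$ for a real polynomial $\tilde p$ of degree at most $k$.

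Write $\Theta=(p,\tilde p)^\top=\sum_{j=0}^k\boldsymbol\theta_j\zeta^j$. Then $\|\Theta\|=1$ on the circle and $\Theta(1)=\mathbf e_1$. The coefficient of $\zeta^k$ in $\|\Theta\|^2$ shows that $\boldsymbol\theta_0\perp\boldsymbol\theta_k$.

Choose a rank-one orthogonal projection $\Pi_k$ with $\Pi_k\boldsymbol\theta_k=\boldsymbol\theta_k$ and $\Pi_k\boldsymbol\theta_0=0$. Then $(I-\Pi_k+\zeta^{-1}\Pi_k)\Theta$ is a polynomial of degree at most $k-1$. It has unit norm on the circle and equals $\mathbf e_1$ at $\zeta=1$. Repeating the argument gives

$$
\Theta(\zeta)=\big(I+(\zeta-1)\Pi_k\big)\cdots\big(I+(\zeta-1)\Pi_1\big)\mathbf e_1.
$$

Since $\zeta-1=-2\ell/L$, the polynomial $R$ has the form (16) for some unit vectors $\mathbf n_i$. An arbitrarily small rotation makes their first coordinates nonzero. The result is a response of Algorithm 1.

*The factor $k$.* Take the reduced form of the method. Let $W=\operatorname{diag}(\boldsymbol\eta)$ and $M=(I+\ell A)^{-1}$. For $\ell\le L$ we have $Q_\ell\succeq Q_L\succeq0$. For any $x$, putting $q=Mx$ gives

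$$
x^\top WMx=\frac\ell2\big[Q_\ell(q)+(\boldsymbol\eta^\top q)^2\big]\ge0.
$$

So the symmetric part of $WM$ is positive semidefinite, with diagonal entries $\eta_i$. Therefore

$$
1-R(\ell)=\ell\,\mathbf 1^\top WM\mathbf 1\le\ell\Big(\sum_i\sqrt{\eta_i}\Big)^2\le kh\ell.
$$

For sharpness, take $t_i=(-1)^i\cot\phi$, so that $hL=2k\sin^2\phi$. At $\ell=L$, the factors in (16) are reflections in lines at alternating angles $\pm\phi$ to $\mathbf e_1$. Thus $R(L)=\cos2k\phi$, and $(1-R(L))/(hL)\to k$ as $\phi\to0$. ∎

### C.3 Proof of Theorem 6 (Critical Radius)

Apply (2) from two points at difference $\Delta$, with arbitrary perturbations $\mathbf e,\mathbf e'$. Let $\mathbf d_1,\mathbf d_2$ be the gradient differences. Cocoercivity gives

$$
\langle\mathbf d_1,\Delta\rangle\ge\|\mathbf d_1\|^2/L,\qquad \langle\mathbf d_2,\Delta-s\mathbf d_1+\mathbf e-\mathbf e'\rangle\ge\|\mathbf d_2\|^2/L.
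$$

Expanding the square and maximizing over $\mathbf d_2$, we obtain

$$
\|\Delta-s\mathbf d_1-\eta\mathbf d_2\|^2\le\|\Delta\|^2-s\Big(\frac2L-s\Big)\|\mathbf d_1\|^2+\frac{\eta}{2/L-\eta}\|\mathbf e-\mathbf e'\|^2. \tag{17}
$$

*Upper bound for $\rho\le\rho_c$.* The map $\mathbf g\mapsto\rho\mathbf g/\max\{\|\mathbf g\|,\gamma\}$ is $\rho/\gamma$ times the projection onto a ball, so it is $r_c(L)$-Lipschitz. By (17), the modified update is nonexpansive.

The proof of Theorem 1 uses only nonexpansiveness and this Lipschitz constant. It therefore gives the bound $5hG^2/(\lambda n)$ on every problem. On the problems defining $\mathcal E_\gamma$, the modified and original runs coincide almost surely.

*Upper bound for any $\rho$.* Compare the run with the run that uses $\rho=0$ on the same batches. By (17), their squared distance is always at most

$$
\frac{\eta\rho^2}{2/L-\eta}\sum_{j\ge1}(1-\lambda)^{2j}\le\frac{\eta\rho^2}{2\lambda(2/L-\eta)}.
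$$

The function $F_{\mathfrak D}-F_S$ is $2G$-Lipschitz. Hence

$$
\mathcal E_\gamma(n,\lambda)\le\frac{5hG^2}{\lambda n}+G\rho\sqrt{\frac{2\eta}{\lambda(2/L-\eta)}}.
$$

*Lower bounds.* Take $f(\mathbf w,z)=\gamma w_1+Gzw_2$, with $z$ uniform on $\{\pm1\}$ and initial point $\mathbf 0$. All gradients have norm at least $\gamma$, and the perturbation has no effect. As $T\to\infty$,

$$
\varepsilon_{\rm gen}\to\frac{(1-\lambda)hG^2}{\lambda n}.
$$

For $\rho>\rho_c$, Case II of Appendix B gives $\varepsilon_{\rm gen}\ge c/\sqrt\lambda$. Step 5 of B.1 shows that $\|\nabla F_{B_t}(\mathbf w_t)\|\ge\gamma$ on every run of that problem. The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
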